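# Limits on the number of components in the partly linear additive Cox model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regression parameter of the partly linear additive Cox model can be estimated at the root-$n$ rate when the number $J$ of additive components is fixed. We ask how fast $J$ may grow. The treatment is binary and randomized, the other covariates are independent and uniform, and each component lies in a fixed Hölder ball of smoothness $p>1/2$. No sparsity is assumed. For uncensored data, we show that the log hazard ratio can be estimated uniformly consistently if and only if $J=o(n^{4p/(4p+1)})$. With a known baseline hazard the condition is $J=o(n)$. We also show that every rate $n^{-1/2+\eta}$, $\eta>0$, is attainable from uncensored data when $J=O(n^{2p/(2p+1)})$, and that root-$n$ estimation is impossible when $J$ is of larger order. The lower bounds apply to all estimators and remain valid under independent censoring.

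*Key words and phrases.* Additive regression, curse of dimensionality, frailty, minimax lower bound, normal scores, proportional hazards.

## 1. Introduction

In the partly linear additive Cox model, a subject with treatment $x$ and auxiliary covariates $w=(w_1,\dots,w_J)$ has hazard

$$\lambda(t\mid x,w)=\lambda(t)\exp\{\beta x+\phi(w)\},\qquad \phi(w)=\phi_1(w_1)+\cdots+\phi_J(w_J).\tag{1.1}$$

The baseline hazard $\lambda$ and the functions $\phi_j$ are unknown. Building on the information calculation of Sasieni (1992), Huang (1999) proved under regularity conditions that a spline partial likelihood estimator of $\beta$ is root-$n$ consistent and efficient. He assumed that $J$ is fixed and that the $\phi_j$ have smoothness $p>1/2$. His reason for the additive form, as in Stone (1986), was to avoid the curse of dimensionality, and none of his exponents involves $J$.

We determine how far this protection extends in a favorable design: a randomized trial with independent uniform covariates. Each $\phi_j$ ranges over the same Hölder ball, so every covariate may have an effect of fixed size. Two thresholds appear:

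$$J_1=n^{2p/(2p+1)},\qquad J_2=n^{4p/(4p+1)}.$$

For Lipschitz components they are $n^{2/3}$ and $n^{4/5}$. With uncensored data, $\beta$ can be estimated at nearly the root-$n$ rate when $J=O(J_1)$, and it cannot be estimated at the root-$n$ rate when $J/J_1\to\infty$. It can be estimated uniformly consistently exactly when $J=o(J_2)$. When $J/J_2\to\infty$, no test tells a hazard ratio of $1.01$ from one of $100$ asymptotically better than guessing, in the worst case over the nuisance functions. The second threshold is caused by the unknown baseline hazard. If the baseline is known, consistent estimation is possible for all $J=o(n)$.

The reason is as follows. Let $T$ be the failure time, $\Lambda(t)=\int_0^t\lambda$, and let $\gamma$ be Euler's constant. Model (1.1) is equivalent to

$$-\log\Lambda(T)-\gamma=\beta X+\phi(W)+\varepsilon,\tag{1.2}$$

where $\varepsilon$ is a centered Gumbel variable, independent of $(X,W)$, with variance $\nu=\pi^2/6$. Because $\Lambda$ is unknown, the left side has no known scale. Thus $\beta$ is the treatment shift measured in units of the noise. Randomization identifies the shift, but one must still separate the noise from the part of $\phi$ that cannot be fitted.

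Later efficiency theory for (1.1) and its relatives keeps the number of nonparametric covariates fixed; see Zhong, Mueller and Wang (2022) for neural networks and Lang, Liu and Qin (2024) for shape restrictions. The high-dimensional results of Bradic and Song (2015) and Fang, Ning and Liu (2017) assume sparsity. In additive regression, $J$ components can be estimated with squared error of order $Jn^{-2p/(2p+1)}$ and no better [Raskutti, Wainwright and Yu (2012); Ferrere, Gamboa and Loubes (2026)]. This explains $J_1$, but it does not indicate what happens to $\beta$ beyond $J_1$. Gail, Wieand and Piantadosi (1984) showed that omitted covariates bias the hazard ratio in randomized trials. Elbers and Ridder (1982), Ishwaran (1996) and Horowitz (1999) studied identification and rates with an unobserved frailty. In our problem every covariate is observed and the model is correct.

The closest methods come from variance estimation. Wang, Brown, Cai and Levine (2008) and Shen, Gao, Witten and Han (2020) imitate noise by random bumps in the regression function. The latter also treat additive models with fixed $J$. Dicker (2014) and Verzelen and Gassiat (2018) estimate noise levels in dense linear models using quadratic statistics. The exponent $4p/(4p+1)$ is familiar as a rate for quadratic functionals and signal detection [Bickel and Ritov (1988); Kotekal and Gao (2023)]. To our knowledge, it has not been identified as a limit on dimension, and no sharp limit on $J$ was known for (1.1). Our lower bound uses bumps on two scales. Fine bumps imitate the variance of the Gumbel noise, and coarse bumps conceal both the imitation and the shape of the noise.

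Section 2 defines the estimators and Section 3 states the results. Section 4 proves the lower bounds and Section 5 the upper bounds. Section 6 lists open questions. Four technical lemmas are in the Appendix.

## 2. Definition of the estimators

We observe $n$ independent copies of $O=(T,X,W)$, with $X\in\{0,1\}$ and $W\in[0,1]^J$. Form five disjoint subsamples $D_1,\dots,D_5$ of size $m=\lfloor n/5\rfloor$. The estimators use the failure times only through their ranks. They are set to zero whenever a formula below is undefined.

**Normal scores.** Let $\Phi$ be the standard normal distribution function and put

$$\hat S(t)=\frac{1+\#\{i\in D_1:T_i>t\}}{m+2},\qquad \hat Z=\Phi^{-1}(\hat S(T)),\qquad \hat H=\hat Z^2-1.$$

**A pilot fit.** Let $\ell=\lceil p\rceil-1$. Let $k_K(u,u')$ be the kernel of the $L_2[0,1]$ projection onto piecewise polynomials of degree at most $\ell$ on $K$ equal cells. Define

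$$\Pi_K(o,o')=1+(2x-1)(2x'-1)+\sum_{j=1}^J\{k_K(w_j,w_j')-1\}.$$

In our design this is the kernel of the orthogonal projection $\Pi_K$ onto the span of $1$, $X$ and the additive piecewise polynomials in $W$.

Let $\bar J\ge J$ be an integer, specified below, and let $M_0$ be a large integer depending only on $p$. Let $i^*$ be the largest integer with $M_0\bar J2^{i^*+1}\le m$. Take disjoint batches of sizes $M_0\bar J2^i$, $0\le i\le i^*$, from $D_2$. Starting with $\hat g^{(-1)}=0$, set

$$\hat g^{(i)}(o)=\hat g^{(i-1)}(o)+\frac1{M_0\bar J2^i}\sum_{O'\in\text{batch }i}(\hat Z-\hat g^{(i-1)})(O')\,\Pi_{2^i}(O',o).\tag{2.1}$$

Write $\hat g=\hat g^{(i^*)}$ and $R=\hat Z-\hat g$. Let $\hat g_j$ be the centered component of $\hat g$ in $w_j$.

**The block estimator.** Fix $0<\eta<1/2$, an integer $k>1/\eta$, and $d=\lceil n^\eta\rceil$. Let $\omega_1,\dots,\omega_k$ solve the Vandermonde system

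$$\sum_{l=1}^k\omega_l\,l^{-i}=1\{i=0\},\qquad 0\le i<k.\tag{2.2}$$

Suppose $[0,1]^J$ is partitioned into strata. Within each stratum, group the subjects of $D_5$, in index order, into as many blocks of size $kd$ as possible. For a block, let $X_{(l)}$ be the treatment of the first subject to fail among its first $ld$ members. The block estimator is the logit of the average over blocks of $\sum_l\omega_lX_{(l)}$. This is Richardson extrapolation to time zero. The use of short durations to remove a frailty goes back to Elbers and Ridder (1982) and Horowitz (1999).

**The estimator for $J=O(J_1)$.** Take $\bar J=\max(J,\lceil J_1\rceil)$. Let $\hat c\ge0$ be the smallest number with

$$\sum_j\operatorname{Leb}\{u:|\hat g_j(u)|>\hat c\}\le1.$$

Obtain $\tilde g_j$ by clipping $\hat g_j$ to $[-\hat c,\hat c]$ and then centering it, and let $\tilde g(w)=\sum_j\tilde g_j(w_j)$. Define $\check\beta_n$ as the block estimator whose strata are the level sets of $\lfloor\sqrt J\,\tilde g(w)\rfloor$.

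**The estimator for $J=o(J_2)$.** Take $\bar J=\max(J,\lceil J_2/\log n\rceil)$. Let $K$ be the smallest power of two not less than $n^2/(\bar JJ_2)$. The range of $\Pi_K$ may have dimension much larger than $n$. Put

$$Q(f,g)=\frac1{m^2}\sum_{i\in D_3}\sum_{i'\in D_4}f(O_i)\,\Pi_K(O_i,O_{i'})\,g(O_{i'}),$$

$$\hat a=\frac1m\sum_{i\in D_3}R(O_i)^2-Q(R,R),\qquad \hat b=Q(\hat Z,\hat H),\qquad \hat\mu=\frac4m\sum_{i\in D_3}(X_i-\tfrac12)\hat Z(O_i),$$

and

$$\tilde\beta_n=\hat\mu\left(\frac{\nu}{\hat a-\hat b^2/2}\right)^{1/2}.\tag{2.3}$$

Here $\hat\mu$ estimates the treatment shift and $\hat a$ the residual variance, both on the normal score scale. The term $\hat b^2/2$ corrects for the skewness of $\phi(W)$. Define $\hat\beta_n=\tilde\beta_n$ if $\hat a\le(\log n)^{-1/2}$. Otherwise let $\hat\beta_n$ be the block estimator with a single stratum and $\eta=1/4$.

## 3. Main results

Fix $p>1/2$ and $L,B>0$. Let $\mathcal H$ consist of the functions $h$ on $[0,1]$ such that $\int h=0$, $\|h^{(i)}\|_\infty\le L$ for $0\le i\le\ell$, and

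$$|h^{(\ell)}(u)-h^{(\ell)}(u')|\le L|u-u'|^{p-\ell}.$$

We use the following conditions, in which $J$ may depend on $n$.

**(A1)** $X$ is Bernoulli$(1/2)$, $W$ is uniform on $[0,1]^J$, and they are independent.

**(A2)** Model (1.1) holds with $|\beta|\le B$ and $\phi_j\in\mathcal H$ for every $j$. The baseline hazard is positive and continuous on $(0,\infty)$, with $\Lambda(t)<\infty$ for finite $t$ and $\Lambda(\infty)=\infty$.

**(A3)** The failure times are uncensored.

Let $\Theta_J$ be the set of parameters in (A2). For fixed $J$, and $\lambda$ also positive and continuous at zero, this design satisfies Huang's conditions (B2)–(B5) on any finite time interval. The constants in those conditions depend on $J$, as they must if each covariate can have an effect of fixed size.

Define

$$\sigma^2=J(J/n)^{2p}=(J/J_1)^{2p+1}=J_2^{1/2}(J/J_2)^{2p+1}.\tag{3.1}$$

This is the order of the squared approximation error when $n$ basis functions are shared equally among the components. Also let

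$$\mathcal R_n(r)=\inf_{\hat\beta}\sup_{\Theta_J}P(|\hat\beta-\beta|\ge r),$$

where the infimum is over all estimators, randomized or not.

**THEOREM 3.1.** *Suppose that (A1)–(A3) hold and $J_1\le J\le n$.*

(i) *There is $c=c(p,L,B)>0$ such that $\mathcal R_n(c\sigma/\sqrt n)\ge1/4$ for large $n$. This holds even if the baseline hazard is known.*

(ii) *If $J\ge n^\eta J_1$ for some $\eta>0$, there is $c=c(p,L,B,\eta)>0$ such that $\mathcal R_n(cr_n)\ge1/4$ for large $n$, where*

$$r_n=\min\left\{\frac{\sigma^3}{\sqrt n},\ \Big(\frac J{J_2}\Big)^{2p+1},\ 1\right\}.$$

(iii) *Let $J/J_2\to\infty$ and fix $0<\beta_0<\beta_1\le B$. For every sequence of tests of $\beta=\beta_0$ against $\beta=\beta_1$, the sum of the two maximal error probabilities has lower limit at least one.*

*Parts (ii) and (iii) hold even if the baseline hazard is known to be Weibull.*

The theorem remains true under any censoring that is conditionally independent of the failure time given $(X,W)$, with a conditional law free of the parameters. Such data can be simulated from uncensored data. If $J>n$, the bounds for $J=n$ apply, because the extra components can be set to zero.

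**THEOREM 3.2.** *Suppose that (A1)–(A3) hold and $J=O(J_1)$. For each $0<\eta<1/2$, the corresponding estimator $\check\beta_n$ satisfies*

$$\sup_{\Theta_J}P\big(|\check\beta_n-\beta|>n^{-1/2+\eta}\big)\to0.$$

**THEOREM 3.3.** *Suppose that (A1)–(A3) hold. If $J=o(J_2)$, then*

$$\sup_{\Theta_J}P(|\hat\beta_n-\beta|>\delta)\to0\qquad\text{for every }\delta>0.$$

*If $J\ne o(J_2)$, no estimator has this property.*

**REMARK 3.1.** Take $J=\lfloor n^a\rfloor$ under (A1)–(A3). All rates $n^{-1/2+\eta}$, $\eta>0$, are attainable if and only if $a\le2p/(2p+1)$. Uniform consistency is attainable if and only if $a<4p/(4p+1)$.

**REMARK 3.2.** If $\Lambda$ is known, then $-4n^{-1}\sum_i(X_i-\frac12)\log\Lambda(T_i)$ is unbiased for $\beta$ and has variance $O(J/n)$. Together with Theorem 3.1(i), this shows that uniform consistency is then possible if and only if $J=o(n)$.

**REMARK 3.3.** The sign of a fixed $\beta\ne0$ can be found for all $J=o(n)$ without knowing $\Lambda$. Let $D$ be the difference of two independent copies of $\phi(W)+\varepsilon$. A treated subject fails before an untreated one with probability $\frac12+\frac12\operatorname{sign}(\beta)P(|D|<|\beta|)$. Half the mass of $\phi(W)+\varepsilon$ lies in $O(\sqrt J/|\beta|)$ intervals of length $|\beta|$, so the Cauchy–Schwarz inequality gives $P(|D|<|\beta|)\ge c|\beta|/\sqrt J$. The Mann–Whitney statistic therefore finds the sign. For $J_2\ll J\ll n$, the trial reveals which treatment is better, but in the worst case it says nothing about the size of the hazard ratio.

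## 4. Lower bound calculation

From now on, $c$ and $C$ denote positive constants that do not depend on $n$, $J$ or the parameter value. We write $\|\cdot\|_F$ for the Euclidean norm of a matrix or tensor.

Gaussian coefficients would cost a logarithmic factor in the Hölder constraint. The first lemma shows that bounded coefficients smooth just as well, with constants free of the dimension. Let $f_0$ be the probability density proportional to $\exp\{-1/(1-u^2)\}$ on $(-1,1)$.

**LEMMA 4.1.** *Let $\theta\in\mathbb R^N$ have independent coordinates with density $f_0$. Let $D$ be an $n\times N$ matrix with $DD'\succeq\tau^2I$, where $\tau>0$. For measurable $f:\mathbb R^n\to[0,1]$, the function $F(y)=Ef(y+D\theta)$ is smooth, and*

$$\sup_y\|\nabla^kF(y)\|_F\le C_k\tau^{-k},\qquad k\ge1,$$

*where $C_k$ depends only on $k$.*

**PROOF.** Put $G(z)=Ef(D(z+\theta))$. For a multi-index $\alpha$ of order $k$, differentiating the density gives

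$$\partial^\alpha G(z)=(-1)^kE[f(D(z+\theta))h_\alpha(\theta)],\qquad h_\alpha(\theta)=\prod_a\frac{f_0^{(\alpha_a)}(\theta_a)}{f_0(\theta_a)}.$$

Each factor with $\alpha_a\ge1$ has mean zero and finite variance. Hence $Eh_\alpha^2\le C_k$, and $h_\alpha$ and $h_{\alpha'}$ are orthogonal if their supports differ.

Classify the multi-indices by the ordered list of their nonzero entries. There are at most $2^{k-1}$ classes, and the supports within a class are distinct. Bessel's inequality in each class yields $\sum_\alpha(\partial^\alpha G)^2\le C_k$. Each $\partial^\alpha G$ occurs at most $k!$ times in $\nabla^kG$, so $\|\nabla^kG\|_F\le C_k$.

Finally, $F(y)=G(D^+y)$, where $D^+=D'(DD')^{-1}$ has operator norm at most $1/\tau$. □

Fix a smooth function $\psi$ with compact support in $(0,1)$ such that $\psi(1-u)=-\psi(u)$ and $\int\psi^2=1$. Put $\psi_{Kl}(u)=\psi(Ku-l+1)$ for $1\le l\le K$. These functions have disjoint supports, so there is $c_0>0$ such that

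$$\max_l|a_l|\le c_0K^{-p}\quad\Longrightarrow\quad\sum_la_l\psi_{Kl}\in\tfrac12\mathcal H.\tag{4.1}$$

Let $A_K$ be the $n\times JK$ matrix with entry $J^{-1/2}\psi_{Kl}(W_{ij})$ in row $i$ and column $(j,l)$.

**LEMMA 4.2.** *Let $J_1\le J\le n$. For every $\delta>0$ there is $M\ge2$ with the following property. If $n$ is large and $Mn/J\le K\le n$, then with probability at least $1-\delta$ all columns of $A_K$ have norm at most one and $\frac12I\preceq A_KA_K'\preceq2I$. Moreover,*

$$E\|A_KA_K'-I\|_F^2\le Cn^2/(JK).\tag{4.2}$$

**PROOF.** A squared row norm is an average of $J$ independent bounded variables with mean one. A squared column norm is $J^{-1}$ times a sum of independent bounded nonnegative variables with total mean $n/K\le J/M$. Since $J\ge\sqrt n$, the Hoeffding and Chernoff bounds show that, with probability tending to one, all squared row norms lie in $[3/4,5/4]$ and all squared column norms are at most $2/M$.

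Reflecting $W_{ij}$ within its cell changes the sign of one entry of $A_K$ and nothing else. Given their absolute values, the entries therefore have independent symmetric signs. For such a matrix, Corollary 3.3 of Cai, Han and Zhang (2022) states that

$$E\|A_KA_K'-EA_KA_K'\|_{\rm op}\le C\{s_cs_r+s_c^2+s_rs_*\sqrt{\log n}+s_*^2\log n\}.$$

Here $s_c$, $s_r$ and $s_*$ are the largest column norm, row norm and absolute entry, and the expectations are over the signs. In our case the right side is at most $CM^{-1/2}+o(1)$. The conditional mean of $A_KA_K'$ is the diagonal matrix of squared row norms. Markov's inequality proves the first assertion for large $M$.

Unconditionally, $EA_KA_K'=I$. An off-diagonal entry has variance $1/(JK)$, and a diagonal entry has variance at most $C/J$. Since $K\le n$, (4.2) follows. □

**PROOF OF THEOREM 3.1.** Fix $\delta>0$, take $M$ from Lemma 4.2, and put

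$$K_0=\lceil Mn/J\rceil,\qquad K_1=\lceil n^2/(JJ_2)\rceil.$$

Both lie in $[Mn/J,n]$ for large $n$. Write $A_0$ and $A_1$ for the corresponding matrices. There is an event $\mathcal E$, determined by the covariates and of probability at least $1-3\delta$, on which both matrices have the properties in Lemma 4.2 and

$$\|A_1A_1'-I\|_F\le C\sqrt{J_2}.\tag{4.3}$$

Constants in this proof may depend on $\delta$.

Let the $\theta_{jl}$ have density $f_0$ and let the $\xi_{jl}$ be symmetric signs, all independent. With $a_0=c_0(2M)^{-p}/(1+B)$, define the coarse and fine functions

$$u_j=a_0\sigma J^{-1/2}\sum_l\theta_{jl}\psi_{K_0l},\qquad v_j=J^{-1/2}\sum_l\xi_{jl}\psi_{K_1l}.$$

By (3.1) and (4.1), $(1+B)u_j\in\frac12\mathcal H$.

Fix covariates in $\mathcal E$. For any test $f:\mathbb R^n\to[0,1]$, which may depend on the covariates, put $F(y)=Ef(y+a_0\sigma A_0\theta)$. Lemma 4.1 gives

$$\sup_y\|\nabla^kF(y)\|_F\le C_k\sigma^{-k}.\tag{4.4}$$

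In the rest of the proof, $X$ and $\varepsilon$ denote vectors of length $n$.

*Part (i).* Fix $\Lambda$ and use the prior $\phi_j=u_j$. A test based on the responses in (1.2) rejects with conditional probability $EF(\beta X+\varepsilon)$. By (4.4), its derivative in $\beta$ is at most $C\sqrt n/\sigma$ in absolute value.

The mixtures at $\beta=0$ and $\beta=2c\sigma/\sqrt n$ are thus within total variation distance $3\delta+Cc$. This is at most $1/2$ for $\delta=1/12$ and small $c$. Both values of $\beta$ are admissible because $\sigma^2\le n$. The two-point testing bound proves (i).

*The priors for (ii) and (iii).* Let $\beta_0>0$ be fixed and let $\beta_0<\beta_1\le B$. Constants may now depend on $\beta_0$. For $1/\beta_1\le s\le1/\beta_0$, set

$$\beta=1/s,\qquad\Lambda(t)=e^{-\gamma}t^{1/s},\qquad\phi_j=\frac{u_j+\rho v_j}{s},\qquad\rho=\rho(s)=\{\nu(\beta_0^{-2}-s^2)\}^{1/2}.$$

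We have $\rho^2\le C(\beta_1-\beta_0)$ and $JK_1^{-2p}\ge c(J/J_2)^{2p+1}$. By (4.1), these priors are supported on $\Theta_J$ provided that

$$\beta_1-\beta_0\le c_1(J/J_2)^{2p+1}\tag{4.5}$$

for a small constant $c_1$. By (1.2), the vector with coordinates $-\log T_i$ equals

$$X+a_0\sigma A_0\theta+s\varepsilon+\rho A_1\xi.$$

A test based on this vector has conditional rejection probability

$$h(s)=EF(X+s\varepsilon+\rho A_1\xi).$$

*The derivative of $h$.* Let $b_a$ denote the columns of $A_1$ and $e_i$ the coordinate vectors. The function $h$ is continuous, and for $s<1/\beta_0$,

$$h'(s)=\sum_iE[\varepsilon_i\,\partial_{e_i}F]+\rho'\sum_aE[\xi_a\,\partial_{b_a}F].$$

Apply Lemma A.1, to an order $q\ge3$, to each $\varepsilon_i$ and each $\xi_a$, with the other variables held fixed. Writing $\kappa_k$ for cumulants and using $\rho\rho'=-\nu s$, we get

$$h'(s)=\sum_{k=2}^q\frac{E\langle\mathsf T_k,\nabla^kF\rangle}{(k-1)!}+\mathrm{Rem},$$

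where

$$\mathsf T_k=\kappa_k(\varepsilon_1)s^{k-1}\sum_ie_i^{\otimes k}-\nu s\,\kappa_k(\xi_1)\rho^{k-2}\sum_ab_a^{\otimes k}.$$

The choice of $\rho$ makes $\mathsf T_2=\nu s(I-A_1A_1')$. Thus $\|\mathsf T_2\|_F\le C\sqrt{J_2}$ by (4.3). For $k\ge3$, since $|b_a|\le1$,

$$\Big\|\sum_ab_a^{\otimes k}\Big\|_F^2=\sum_{a,a'}\langle b_a,b_{a'}\rangle^k\le\sum_{a,a'}\langle b_a,b_{a'}\rangle^2=\|A_1A_1'\|_F^2\le4n.$$

Hence $\|\mathsf T_k\|_F\le C_k\sqrt n$. Also $\sum_a|b_a|^2\le2n$, so (4.4) gives

$$|\mathrm{Rem}|\le C_q\sigma^{-q-1}\Big(n+\sum_a|b_a|^{q+1}\Big)\le C_qn\sigma^{-q-1}.$$

In both (ii) and (iii), $\sigma\ge n^\eta$ for some $\eta>0$ and all large $n$. Choose $q$ with $\eta(q-2)\ge1/2$. The remainder is then $O(\sqrt n\,\sigma^{-3})$, and

$$|h'(s)|\le C\left(\frac{\sqrt{J_2}}{\sigma^2}+\frac{\sqrt n}{\sigma^3}\right).$$

*Conclusion.* Integrate over $s$ and then over the covariates. Under (4.5), the mixtures at $\beta_0$ and $\beta_1$ are within total variation distance

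$$3\delta+C(\beta_1-\beta_0)\left\{\Big(\frac{J_2}J\Big)^{2p+1}+\frac{\sqrt n}{\sigma^3}\right\}.\tag{4.6}$$

For (ii), take $\delta=1/12$, $\beta_0=B/2$ and $\beta_1=\beta_0+2cr_n$ with $c$ small. Then (4.5) holds and (4.6) is at most $1/2$.

For (iii), note that

$$\sigma^3/\sqrt n=n^{(2p-1)/(8p+2)}(J/J_2)^{3(2p+1)/2}.\tag{4.7}$$

If $J/J_2\to\infty$, then (4.5) eventually holds for any fixed pair $\beta_0,\beta_1$, and (4.6) tends to $3\delta$. Since $\delta$ is arbitrary, (iii) follows. □

## 5. Rate of convergence and consistency

We argue along an arbitrary sequence of parameter values, which gives uniformity over $\Theta_J$. Norms $\|\cdot\|_q$ and inner products refer to a new observation $O$, with the data held fixed. For a data-dependent function $f$, put $[f]_q=(E\|f\|_q^q)^{1/q}$.

Let $S$ be the marginal survival function of $T$, and define

$$U=\beta(X-\tfrac12)+\phi(W)+\varepsilon,\qquad V=EU^2,\qquad Z=\Phi^{-1}(S(T)),\qquad H=Z^2-1.$$

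Then $\nu\le V\le CJ$. By (1.2), $Z$ is a standard normal variable and an increasing function of $U$. For both estimators, in their respective ranges of $J$, we have $\sqrt n\le\bar J=o(J_2)$. Put $\bar\sigma^2=\bar J(\bar J/n)^{2p}$.

### 5.1. Rate of convergence

**LEMMA 5.1.** *If $M_0$ is large enough, then*

$$\sqrt V\|R\|_2=O_P(1+\bar\sigma),\qquad V\|R\|_4^2=o_P(\sqrt{J_2}).$$

**PROOF.** Let $q\in\{2,4\}$ and $R_i=\hat Z-\hat g^{(i)}$. The projection spaces are nested, so (2.1) gives

$$R_i=(I-\Pi_{2^i})\hat Z-N_i,$$

where $N_i$ is the batch average in (2.1) minus its conditional mean $\Pi_{2^i}R_{i-1}$. We have $2^i\le n/\bar J\le\bar J$. The Marcinkiewicz–Zygmund inequality and Lemma A.3(a) therefore give

$$[N_i]_q\le C(M_0\bar J2^i)^{-1/2}(\bar J2^i)^{1/2}[R_{i-1}]_q\le2^{-p-1}[R_{i-1}]_q$$

for large $M_0$.

Put $e_q=\sqrt J\,[\hat Z-Z]_q$. Lemmas A.2(a) and A.3(b),(c) yield

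$$\sqrt V\,[(I-\Pi_{2^i})\hat Z]_q\le C(1+e_q+\sqrt J\,2^{-ip}).$$

Since $\sqrt V[R_{-1}]_q\le C\sqrt J$, induction gives the same bound for $\sqrt V[R_i]_q$, with a larger constant. As $2^{i^*}\asymp n/\bar J$,

$$\sqrt V[R]_q\le C(1+e_q+\bar\sigma).$$

By Lemma A.4, $e_2\to0$ and $e_4^4\le J^2(\log n)^C/n=o(J_2)$. By (3.1), $\bar\sigma^4=o(J_2)$. Markov's inequality finishes the proof. □

**LEMMA 5.2.** *Consider a nonrandom stratification in which some $O(\sqrt n)$ strata have total probability at least $1/2$. Suppose that $r(w)=\sum_jr_j(w_j)$ satisfies*

$$Er_j=0,\qquad\|r_j\|_\infty\le C,\qquad\sum_jEr_j^2\le(\log n)^{3/4},$$

*and that $\phi-r$ varies by at most $C$ on each stratum. Then the block estimator has error $O_P(n^{-1/2+\eta/2})$, uniformly over such stratifications.*

**PROOF.** Let $t_n=\log n/\sqrt{\log\log n}$. By Bennett's inequality,

$$P(|r(W)|>t_n)\le2\{C(\log n)^{3/4}/t_n\}^{t_n/C}=o(1/n).$$

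We may therefore condition on the event that $|r(W_i)|\le t_n$ for all $i\in D_5$, and on the stratum labels. The subjects remain independent. They are identically distributed within strata, and $X$ remains independent of $W$.

Within a stratum, let $\zeta$ be $e^{\phi(W)}$ divided by its conditional mean. Then $\Gamma^{-1}\le\zeta\le\Gamma$, where $\Gamma=e^{2t_n+C}=n^{o(1)}$. Given the covariates of $h$ subjects in the stratum, the first to fail is treated with probability $\Psi(\bar y_1,\bar y_0)$. Here

$$\Psi(y_1,y_0)=\frac{e^\beta y_1}{e^\beta y_1+y_0},$$

and $(\bar y_1,\bar y_0)$ is the average of $h$ independent copies of $(X\zeta,(1-X)\zeta)$.

This average has mean $(\frac12,\frac12)$. It lies in the convex set $\{y_0,y_1\ge0,\ y_0+y_1\ge\Gamma^{-1}\}$, on which derivatives of $\Psi$ of order $i$ are $O(\Gamma^i)$. Expand $\Psi$ about the mean to degree $2k-1$. The expected remainder is $O(\Gamma^{4k}h^{-k})$. A central moment of order $i\ge1$ of the average is a polynomial in $1/h$, with no constant term and with coefficients $O(\Gamma^i)$. Consequently,

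$$E\Psi(\bar y_1,\bar y_0)=\frac{e^\beta}{1+e^\beta}+\sum_{i=1}^{k-1}a_ih^{-i}+O(\Gamma^{4k}h^{-k}),$$

where the $a_i$ depend on the stratum but not on $h$.

Take $h=d,2d,\dots,kd$ and use (2.2). Every block statistic has conditional mean

$$\frac{e^\beta}{1+e^\beta}+O(\Gamma^{4k}d^{-k})=\frac{e^\beta}{1+e^\beta}+o(n^{-1/2}).$$

The block statistics are bounded and conditionally independent. With probability tending to one, the designated strata contain at least $m/3$ subjects. Of these, only $O(d\sqrt n)=o(n)$ are left out of blocks. There are thus at least $cn/d$ blocks, and their average has conditional variance $O(d/n)$. The result follows because $|\beta|\le B$. □

**PROOF OF THEOREM 3.2.** Here $\bar\sigma=O(1)$. Lemmas 5.1, A.2(a) and A.4 give $\|U-\sqrt V\hat g\|_2=O_P(1)$. By orthogonality,

$$\sum_j\|\phi_j-\sqrt V\hat g_j\|_2^2=O_P(1).$$

Condition on $D_1$ and $D_2$, and suppose that this sum is at most $M$. Chebyshev's inequality gives

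$$\sum_jP\big(\sqrt V|\hat g_j(W_j)|>L+\sqrt M\big)\le1.$$

Hence $\sqrt V\hat c\le L+\sqrt M$. The functions $r_j=\phi_j-\sqrt V\tilde g_j$ are therefore centered and uniformly bounded. Clipping changes the components on sets of total measure at most one, so

$$\sum_jEr_j^2\le M+(2L+\sqrt M)^2.$$

On a stratum, $\phi-r=\sqrt V\tilde g$ varies by at most $\sqrt{V/J}\le C$. Also $\|\tilde g\|_2\le(\|\phi\|_2+\|r\|_2)/\sqrt V$ is bounded, so $O(\sqrt J)$ strata carry half the probability. Lemma 5.2 now applies. Letting $M\to\infty$ completes the proof. □

### 5.2. Consistency up to the second threshold

In this subsection $J=o(J_2)$, and $\Pi=\Pi_K$ with $K$ as in Section 2. For large $n$,

$$2^{i^*}\le K\le\bar J,\qquad\bar JK/n^2\le2/J_2,\qquad JK^{-2p}\le(\bar J/J_2)^{2p+1}\to0.\tag{5.1}$$

The inequality $K\le\bar J$ uses $p>1/2$, which makes $J_2^3/n^2$ a positive power of $n$. By Lemmas A.2(a) and A.3(c),

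$$V\|(I-\Pi)Z\|_2^2\le C.\tag{5.2}$$

**LEMMA 5.3.** *We have*

$$\begin{aligned}
V\hat a&=V\|(I-\Pi)Z\|_2^2+o_P(1),\\
\sqrt V\,\hat b&=-\sqrt V\langle(I-\Pi)Z,H\rangle+o_P(1),\\
\sqrt V\,\hat\mu&=4\sqrt V\langle X-\tfrac12,Z\rangle+o_P(1).
\end{aligned}$$

**PROOF.** Condition on $D_1$ and $D_2$. The statistic $Q(f,g)$ has mean $\langle\Pi f,g\rangle$. By its Hoeffding decomposition, its variance is at most

$$\frac{\|f\,\Pi g\|_2^2+\|g\,\Pi f\|_2^2}{m}+\frac{E[f(O)^2\Pi(O,O')^2g(O')^2]}{m^2},$$

where $O'$ is an independent copy of $O$. The Cauchy–Schwarz inequality, Lemma A.3(a),(b) and (5.1) bound this by $C\|f\|_4^2\|g\|_4^2/J_2$.

Since $\Pi\hat g=\hat g$, the conditional mean of $\hat a$ is

$$\|(I-\Pi)R\|_2^2=\|(I-\Pi)\hat Z\|_2^2.$$

Its conditional standard deviation is at most $C\|R\|_4^2/\sqrt{J_2}$, which is $o_P(1/V)$ by Lemma 5.1. The conditional standard deviations of $\hat b$ and $\hat\mu$ are $O_P(J_2^{-1/2})=o_P(V^{-1/2})$.

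By Lemma A.4, $\sqrt V(\|\hat Z-Z\|_2+\|\hat H-H\|_2)=o_P(1)$. Together with (5.2), this lets us replace $\hat Z,\hat H$ by $Z,H$ in the three means. Finally, $\langle Z,H\rangle=0$, so $\langle\Pi Z,H\rangle=-\langle(I-\Pi)Z,H\rangle$. □

**LEMMA 5.4.** *If $V\to\infty$, then $\tilde\beta_n-\beta\to0$ in probability.*

**PROOF.** Remainders that are functions are measured in $L_2$. Let $H_0=\{\phi(W)^2-E\phi^2\}/V$. Lemma A.2(a) gives $\|Z-\phi/\sqrt V\|_4\to0$. Hence $H=H_0+o(1)$ and $\|H_0\|_2^2\to2$.

The variable $H_0$ is independent of $(X,\varepsilon)$. Also $E(H_0\mid W_j)=(\phi_j^2-E\phi_j^2)/V$, so

$$\|\Pi H_0\|_2^2\le V^{-2}\sum_jE\phi_j^4\le L^2/V\to0.$$

Lemma A.2(b) gives $\sqrt VZ=U-\kappa H_0+o(1)$ with $\kappa$ bounded. By Lemma A.3(c) and (5.1),

$$\sqrt V(I-\Pi)Z=\varepsilon-\kappa H_0+o(1).$$

Substituting in Lemma 5.3, we find

$$V\hat a=\nu+2\kappa^2+o_P(1),\qquad\sqrt V\,\hat b=2\kappa+o_P(1),\qquad\sqrt V\,\hat\mu=\beta+o_P(1).$$

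Both $\kappa$ and $V$ cancel in (2.3). □

**PROOF OF THEOREM 3.3.** Suppose that $J\ge cJ_2$ along a subsequence. Apply Theorem 3.1(ii) with $\min(J,n)$ components. By (4.7), $r_n$ is bounded away from zero, so no estimator is uniformly consistent.

Now let $J=o(J_2)$. By Lemma 5.2 with $r=\phi$, the single-stratum block estimator is consistent whenever $V\le(\log n)^{3/4}$. After passing to a subsequence, we are in one of three cases.

*Case 1: $V>(\log n)^{3/4}$.* By (5.2) and Lemma 5.3, $\hat a=O_P(1/V)$. Hence $\hat\beta_n=\tilde\beta_n$ with probability tending to one, and Lemma 5.4 applies.

*Case 2: $V\to\infty$ and $V\le(\log n)^{3/4}$.* Both candidates for $\hat\beta_n$ are consistent.

*Case 3: $V\le M$ for a constant $M$.* By Chebyshev's inequality, $Z\ge1$ when $U\ge3\sqrt M$, and $Z\le-1$ when $U\le-3\sqrt M$. Also $|U-\varepsilon|\le2\sqrt M$ with probability at least $3/4$. The events $\varepsilon>5\sqrt M$ and $\varepsilon<-5\sqrt M$ have positive probability and are independent of $(X,W)$. It follows that

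$$\|(I-\Pi)Z\|_2^2\ge E\operatorname{Var}(Z\mid X,W)\ge c(M)>0.$$

By Lemma 5.3, the block estimator is selected with probability tending to one, and it is consistent. □

## 6. Concluding remarks

Additivity permits polynomially many covariates in the Cox model. In the design studied here, however, the hazard ratio ceases to be estimable at a dimension of smaller order than $n$, and one unknown Weibull shape parameter is enough to cause this. No extension of Huang's theory that covers this design and these Hölder balls can give a uniform root-$n$ rate beyond the order $J_1$, or uniform consistency at the order $J_2$.

Our upper bounds use uncensored data and a known product distribution of the covariates. We have not determined whether censoring, or an unknown dependent design, lowers the thresholds. We also do not know whether $r_n$ is the minimax rate between them. Finally, Theorem 3.2 identifies the exponent of the rate only. It does not give an exact root-$n$ rate or efficiency.

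## APPENDIX

**Technical lemmas.** The first lemma is the cumulant expansion of Barbour (1986); see also Khorunzhy, Khoruzhenko and Pastur (1996).

**LEMMA A.1.** *Let $\zeta$ be centered, with finite moments and cumulants $\kappa_k$. If $g$ is smooth and $g^{(q)}$ is bounded, then*

$$\Big|E\zeta g(\zeta)-\sum_{k=2}^q\frac{\kappa_k}{(k-1)!}Eg^{(k-1)}(\zeta)\Big|\le C\|g^{(q)}\|_\infty,$$

*where $C$ depends only on $q$ and the law of $\zeta$.*

**PROOF.** For polynomials of degree less than $q$, the left side vanishes by the moment–cumulant recursion. We may therefore subtract from $g$ its Taylor polynomial of degree $q-1$ at zero. Then $|g^{(i)}(x)|\le\|g^{(q)}\|_\infty|x|^{q-i}$ for $i<q$, which bounds every term. □

Part (b) of the next lemma is a Cornish–Fisher expansion; compare Rio (2011) and Bobkov (2018). We prove the version needed for our triangular array.

**LEMMA A.2.** (a) *$\|U-\sqrt VZ\|_4\le C$.*

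(b) *The number $\kappa=EU^3/(6V)$ is bounded. If $V\to\infty$, then $\|U-\sqrt VZ-\kappa H\|_2\to0$.*

**PROOF.** The variable $U$ is a sum of independent centered variables $\zeta_j$ with $E|\zeta_j|^k\le C_kE\zeta_j^2\le C_k'$ for every $k\ge2$. In particular, $\kappa$ is bounded.

Bobkov (2018, Theorem 1.1) proved the following. If $Y_j$ are independent and centered with $\sum EY_j^2=1$, then the Wasserstein distance of order $q\ge1$ between $\sum Y_j$ and $N(0,1)$ is at most $C_q(\sum E|Y_j|^{q+2})^{1/q}$. Take $Y_j=\zeta_j/\sqrt V$ and $q=4$. The monotone coupling attains the distance, and (a) follows.

For (b), fix $A>0$. The class $\mathcal H$ is equicontinuous. We can therefore divide $[0,1]$ into a fixed number of equal intervals so that every $h\in\mathcal H$ varies by at most $1/A$ on any two adjacent ones. Let $D=h(Y)-h(Y')$, where $Y,Y'$ are independent and uniform. Let $\mathcal N$ be the event that they fall in the same or adjacent intervals. For $|t|\le A$,

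$$1-|Ee^{ith(Y)}|^2=E(1-\cos tD)\ge\tfrac13t^2E[D^2;\mathcal N]\ge c_At^2Eh^2.$$

For the last step, condition on the two intervals and write $D$ as a telescoping sum through independent uniform points in the intervals between them. The Cauchy–Schwarz inequality then gives $ED^2\le C_AE[D^2;\mathcal N]$.

Let $\chi(u)=Ee^{iuU/\sqrt V}$. For large $V$ we have $\sum_jE\phi_j^2\ge V/2$, and so

$$|\chi(u)|\le e^{-c_Au^2/4},\qquad|u|\le A\sqrt V.$$

For $|u|\le V^{1/6}$, Taylor expansion of the factors gives $\log\chi(u)=-u^2/2+\kappa(iu)^3/\sqrt V+O(u^4/V)$. With $\chi_0(u)=e^{-u^2/2}\{1+\kappa(iu)^3/\sqrt V\}$, it follows that

$$|\chi(u)-\chi_0(u)|\le CV^{-1}(u^4+u^6)e^{-u^2/2},\qquad|u|\le V^{1/6}.$$

Esseen's smoothing inequality [Feller (1971), Section XVI.3] gives

$$\sup_x\Big|P(U\le x\sqrt V)-\Phi(x)+\frac{\kappa(x^2-1)}{\sqrt V}\Phi'(x)\Big|\le\int_{|u|\le A\sqrt V}\frac{|\chi(u)-\chi_0(u)|}{|u|}\,du+\frac{C}{A\sqrt V},$$

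with $C$ free of $A$. The integral is $o(V^{-1/2})$ by the two preceding bounds. Since $A$ is arbitrary, the supremum is $o(V^{-1/2})$.

Fix $z$ and $\delta>0$, and evaluate at $x=z+\{\kappa(z^2-1)\pm\delta\}/\sqrt V$. This gives

$$P(U\le x\sqrt V)=\Phi(z)\pm\delta\Phi'(z)V^{-1/2}+o(V^{-1/2}).$$

The $\Phi(z)$-quantile of $U$ is therefore $\sqrt Vz+\kappa(z^2-1)+o(1)$. Hence $U-\sqrt VZ-\kappa H\to0$ in probability. It is bounded in $L_4$ by (a), so it converges in $L_2$. □

**LEMMA A.3.** *If $J\le\bar J$ and $K\le\bar J$, then:*

(a) $\sup_o\|\Pi_K(o,\cdot)\|_4\le C(\bar JK)^{1/2}$, *with $C$ depending only on $p$;*

(b) $\|\Pi_Kg\|_4\le C\|g\|_4$ *for every $g\in L_4$;*

(c) $\|(I-\Pi_K)U-\varepsilon\|_4\le C\sqrt J\,K^{-p}$.

**PROOF.** For independent centered variables $Y_j$,

$$E\Big(\sum_jY_j\Big)^4\le3\Big(\sum_jEY_j^2\Big)^2+\sum_jEY_j^4.\tag{A.1}$$

The kernel $k_K$ is bounded by $CK$ and vanishes unless its arguments share a cell. Thus (A.1) bounds the fourth power in (a) by $C\{(JK)^2+JK^3\}\le C(\bar JK)^2$.

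For (b), let $g_j=E(g\mid W_j)-Eg$. The map $g\mapsto(g_j)_j$ has norm at most one from $L_2$ to $\ell_2(L_2)$, and at most two from $L_\infty$ to $\ell_\infty(L_\infty)$. Riesz–Thorin interpolation gives $\sum_j\|g_j\|_4^4\le C\|g\|_4^4$. The $j$th component of $\Pi_Kg$ is the univariate projection of $g_j$. That projection is bounded on $L_4$ uniformly in $K$, by the bounds on $k_K$. Now apply (A.1).

For (c), $(I-\Pi_K)U-\varepsilon$ is a sum of $J$ independent centered approximation errors. Each is bounded by $CK^{-p}$, and (A.1) applies again. □

**LEMMA A.4.** *For each $q\ge2$ and large $n$, $[\hat Z-Z]_q^q\le(\log n)^{C_q}/n$. Moreover, $[\hat H-H]_2^2\le(\log n)^C/n$ and $[\hat H]_4\le C$.*

**PROOF.** Given $S(T)=u$, the count in $\hat S(T)$ is binomial$(m,u)$. Put $u_*=\min(u,1-u)$. If $u_*\ge(\log n)^2/n$, Bernstein's inequality shows that

$$|\hat S(T)-u|\le C(u_*\log n/n)^{1/2}\le u_*/2$$

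with probability at least $1-n^{-2}$. Since $(\Phi^{-1})'(u)\le C/u_*$, on this event

$$|\hat Z-Z|^2\le C\log n/(nu_*)\le1.$$

Integration over $u$ gives a contribution $O((\log n)^2/n)$ to the $q$th moment.

The remaining event has probability $O((\log n)^2/n)$. The bound $|\hat Z|\le C\sqrt{\log n}$ and the normal tail of $Z$ show that it contributes at most $(\log n)^{C_q}/n$.

The assertions about $\hat H$ follow from the identity $\hat H-H=2\hat Z(\hat Z-Z)-(\hat Z-Z)^2$ and the cases $q=2,4,8$. □
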